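# Externally Valid Limit Curves from Randomized Trials: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A limit curve uses data from a randomized trial to bound the loss that a policy will incur in a different, target population. Ek and Zachariah (2024, Theorem 4.1) claim a finite-sample coverage guarantee for such a curve. That theorem is false as stated: the coverage can be arbitrarily close to zero, even with an exact sampling model. The cause is that the weight of a target individual is bounded using weights of trial individuals. We give a short, self-contained proof of a coverage inequality that holds for any choice of weight bounds and includes the data-dependent minimization in the definition of the curve. When the bounds are computed from target covariates at slightly raised ranks, it yields the claimed guarantee for all sample sizes, coverage levels and degrees of miscalibration.

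## 1 Introduction

The participants in a randomized trial are seldom a random sample of the people to whom a policy will later be applied. A bound on the loss that is valid among the participants may therefore fail in the target population. Ek and Zachariah (2024) address this by reweighting the trial with a model of who is sampled, whose odds may be wrong by a factor $\Gamma$. Their main theorem asserts that the resulting limit covers the loss of a new target individual with probability at least $1-\alpha$.

This statement admits no proof, because it is false. We prove instead a corrected statement in which one ingredient is changed, namely the bound on the weight of the new individual. Specifically, we give

- a counterexample with one binary covariate,
- a coverage inequality for arbitrary weight bounds, proved by one deterministic inequality and one change of measure, with no appeal to results from conformal prediction,
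- and weight bounds, computed from target covariates, for which the full guarantee holds with no added distributional assumption.

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 states the results, and Section 5 illustrates them numerically. Sections 6 and 7 discuss their scope. The coverage bounds are proved in the supplementary material.

## 2 Problem Formulation

We use the setting of Ek and Zachariah (2024). An individual $Z=(X,U,A,L)$ has covariates $X$, unmeasured selection factors $U$, a discrete action $A$ and a real loss $L$. The trial population ($S=1$) and the target population ($S=0$) under a policy $\pi$ have the laws

$$
\begin{aligned}
P&=p(X,U\mid S=1)\;p(A\mid X)\;p(L\mid X,U,A),\\
Q&=p(X,U\mid S=0)\;p_\pi(A\mid X)\;p(L\mid X,U,A).
\end{aligned}
$$

Both action distributions are known, and $p(A\mid X)>0$ wherever $p_\pi(A\mid X)>0$. The selection odds $\mathrm{odds}(X,U)=p(S=0\mid X,U)/p(S=1\mid X,U)$ are unknown. A model fitted on held-out data supplies finite nominal odds, which we treat as fixed and which satisfy

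$$
\frac1\Gamma\le \frac{\mathrm{odds}(X,U)}{\widehat{\mathrm{odds}}(X)}\le\Gamma\qquad\text{almost surely.} \tag{1}
$$

Define the true weight and its observable bounds by

$$
W=\mathrm{odds}(X,U)\frac{p_\pi(A\mid X)}{p(A\mid X)},\qquad
\overline W=\Gamma\,\widehat{\mathrm{odds}}(X)\frac{p_\pi(A\mid X)}{p(A\mid X)},\qquad
\underline W=\frac{\overline W}{\Gamma^2}.
$$

With $c=p(S=1)/p(S=0)$, Bayes' rule and (1) give

$$
\frac{dQ}{dP}=cW,\qquad \underline W\le W\le\overline W. \tag{2}
$$

The data consist of $m$ independent trial observations of $(X,A,L)$ and an independent sample of $n$ target covariates. The trial is split at random into $\mathcal D'$, of size $m'$, and $\mathcal D''$, of size $N=m-m'$. We index $\mathcal D''$ by $1,\dots,N$. The new individual $Z_0\sim Q$ is independent of all the data. A limit $\ell_\alpha^\Gamma$ is *externally valid* if

$$
\boxed{\;\mathbb P\{L_0\le \ell_\alpha^\Gamma\}\ge 1-\alpha\quad\text{for every }\alpha\in(0,1).\;} \tag{3}
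$$

## 3 Background Literature

Weighted conformal prediction (Tibshirani et al., 2019) gives finite-sample coverage under a known likelihood ratio. Jin et al. (2023) extend it to ratios known only within bounds, as in the sensitivity model of Tan (2006). The function $\widehat F$ below is theirs, as is the observation that it lies below its counterpart with true weights (their Remark 2.1). In both works the threshold depends on the new individual through a weight.

A limit curve needs one threshold for the whole population. Ek et al. (2023) obtain it by replacing the new weight with a sample quantile, raising the coverage level, and optimizing the quantile level. Ek and Zachariah (2024) carry this construction and its proof over to trials. We know of no other argument for their theorem and of no earlier counterexample.

One can also drop the new weight and accept an error term. Choi (2026, Lemma 2), adapting Tibshirani et al. (2019) and Lei and Candès (2021), bounds that error by the expected largest normalized weight. Our Remark 1 is a bound of this known type. Pournaderi (2026) gives training-conditional bounds for the same threshold, and Wang and Goel (2026) clip the weights and inflate the level.

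Our proof follows the pattern that Harrison (2012) used for importance sampling p-values: prove a deterministic inequality for weighted ranks, average it under an i.i.d. law, and change measure. Leave-one-out thresholds are likewise familiar from false discovery rate proofs (Ferreira and Zwinderman, 2006). What we add is inequality (13), which accounts for both the replaced weight and the optimization. The estimate (10) is an instance of a martingale inequality of Dubins and Schwarz (1988).

## 4 Method

For $w\in[0,\infty]$, let

$$
\widehat F(\ell;w)=\frac{\sum_{i=1}^N\underline W_i\mathbf 1(L_i\le \ell)}{\sum_{i=1}^N\big[\underline W_i\mathbf 1(L_i\le \ell)+\overline W_i\mathbf 1(L_i>\ell)\big]+w}, \tag{4}
$$

with $0/0=0$. Given *weight bounds* $w_\beta\in[0,\infty]$ for $0<\beta<\alpha$, set

$$
\ell^\Gamma_{\alpha,\beta}=\inf\Big\{\ell:\widehat F(\ell;w_\beta)\ge\frac{1-\alpha}{1-\beta}\Big\},\qquad
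\ell_\alpha^\Gamma=\min_{0<\beta<\alpha}\ell^\Gamma_{\alpha,\beta}. \tag{5}
$$

An empty infimum is the trivial limit $\infty$. Any other infimum is attained at one of $L_1,\dots,L_N$, so the minimum exists.

### 4.1 Weight bounds from the trial

Let $\overline W_{[1]}\le\dots\le\overline W_{[m']}$ be the ordered upper weights in $\mathcal D'$, and put $\overline W_{[m'+1]}=\infty$. The theorem of Ek and Zachariah asserts that (5) satisfies (3) when

$$
w_\beta=\overline W_{[\lceil (m'+1)(1-\beta)\rceil]}. \tag{6}
$$

**Proposition 4.1.** *Fix $\alpha\in(0,1)$ and $\Gamma\ge1$, and let the samples be large enough that*

$$
\frac{m'}{m'+1}\cdot\frac{N}{N+\Gamma^2}\ge1-\alpha. \tag{7}
$$

*For any $\varepsilon,\delta\in(0,1)$, there is a randomized trial with an exact sampling model for which the limit defined by (5) and (6) satisfies*

$$
\mathbb P\{L_0>\ell_\alpha^\Gamma\}\ge\delta(1-\varepsilon)^m .
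$$

*In particular, its coverage can be arbitrarily close to zero.*

*Proof.* Let $U$ be constant, $X\in\{0,1\}$ and $L=X$. Take two actions with $p_\pi(A\mid X)=p(A\mid X)=1/2$. Let $X=1$ have probability $\varepsilon$ in the trial and $\delta$ in the target. Use the true odds as nominal odds, so that (1) holds.

With probability $(1-\varepsilon)^m$, every participant has $X=0$. Suppose this happens, and take $\beta=1/(m'+1)$, which is below $\alpha$ by (7). Then $w_\beta=\Gamma\,\widehat{\mathrm{odds}}(0)$ and

$$
\widehat F(0;w_\beta)=\frac N{N+\Gamma^2}\ge\frac{1-\alpha}{1-\beta}.
$$

Hence $\ell^\Gamma_\alpha=0$. Independently, $L_0=1$ with probability $\delta$. ∎

The published proof uses the bound $\mathbb P\{\overline W_0\le w_\beta\}\ge1-\beta$. This would follow if $Z_0$ were exchangeable with $\mathcal D'$, but the former is drawn from $Q$ and the latter from $P$. Two further steps lack justification. Two events are treated as independent although both depend on $Z_0$, and a bound for fixed $\beta$ is applied to a minimizer chosen from the data.

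The example also applies to the limit of Ek et al. (2023) at $\Gamma=1$. There, take $L=A\in\{0,1\}$, and let the past and target policies choose $A=1$ with probabilities $\varepsilon$ and $\delta$.

### 4.2 Weight bounds from the target

What matters is how much of the *target* population each weight bound covers. Define

$$
\kappa=\inf_{\beta:\;w_\beta<\infty}\frac{Q\{\overline W\le w_\beta\}}{1-\beta}, \tag{8}
$$

with $\kappa=1$ if no $w_\beta$ is finite.

**Theorem 4.2.** *Assume (1). For any $\alpha\in(0,1)$, any $N$ and any fixed weight bounds, the limit (5) satisfies*

$$
\mathbb P\{L_0\le\ell^\Gamma_\alpha\}\ge(1-\alpha)\,\kappa .
$$

*In particular, it is externally valid if $Q\{\overline W\le w_\beta\}\ge1-\beta$ for every $\beta$.*

Thus, with true target quantiles as weight bounds, the minimization over $\beta$ needs no correction. The proof is in Appendix A.1.

The target quantiles are unknown, but $\overline W$ depends only on $(X,A)$ and can be sampled under $Q$ without observing any loss. For each of the $n$ target covariates, independently draw an action from $p_\pi(\cdot\mid X)$ and evaluate $\overline W$. Order the results as $V_{[1]}\le\dots\le V_{[n]}$, and put $V_{[j]}=\infty$ for $j>n$. For a constant $\lambda\in(0,1]$, replace (6) by

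$$
w_\beta=V_{[\lceil (n+1)(1-\beta)/\lambda\rceil]}. \tag{9}
$$

The constant pays for the sampling error of the quantiles. Let $\xi_{[1]}\le\dots\le\xi_{[n]}$ be the order statistics of $n$ independent uniform variables on $(0,1)$. Put $\xi_{[n+1]}=1$ and $j_0=\lceil(n+1)(1-\alpha)\rceil$, and define

$$
\lambda_{n,\alpha}=\mathbb E\min_{j_0\le j\le n+1}\frac{(n+1)\,\xi_{[j]}}{j}\;\in(0,1].
$$

This number depends only on $n$ and $\alpha$. Appendix A.3 shows that

$$
\lambda_{n,\alpha}\ge1-\sqrt{\frac{\alpha}{(1-\alpha)(n+2)}}. \tag{10}
$$

**Corollary 4.3 (corrected guarantee).** *Assume (1), and use the weight bounds (9). For all sample sizes and all $\alpha\in(0,1)$:*

1. *If $\lambda\le\lambda_{n,\alpha}$, the minimized limit $\ell^\Gamma_\alpha$ has coverage at least $1-\alpha$. That is, (3) holds.*
2. *If $\lambda=1$, it has coverage at least $1-\alpha-\sqrt{\alpha(1-\alpha)/(n+2)}$.*
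3. *If $\lambda=1$, the limit $\ell^\Gamma_{\alpha,\beta}$ has coverage at least $1-\alpha$ for each fixed $\beta\in(0,\alpha)$.*

*Remark 1:* The published limit remains valid asymptotically. Whatever the weight bounds,

$$
\mathbb P\{L_0\le\ell_\alpha^\Gamma\}\ge(1-\alpha)\Big(1-\frac{c\,\mathbb E_P\max_{0\le i\le N}W_i}{N+1}\Big), \tag{11}
$$

where $\mathbb E_P$ draws all $N+1$ individuals independently from $P$ (Appendix A.3). Since $W$ is integrable, the right side tends to $1-\alpha$ as $N\to\infty$ for fixed $P$ and $Q$. By Proposition 4.1, the convergence is not uniform over distributions.

*Remark 2:* The corrected limit does not use $\mathcal D'$. One may therefore take $N=m$ and use the whole trial in (4).

## 5 Numerical Examples

The figures in this section are evaluations of the formulas above. Take $m'=N=250$ and $\Gamma=1$, so that (7) holds for all $\alpha\ge0.008$. Proposition 4.1 gives the following lower bounds.

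| Nominal $\alpha$ | $\varepsilon$ | $\delta$ | Largest $dQ/dP$ | Miscoverage with (6) is at least |
|---|---|---|---|---|
| 0.10 | 0.001 | 0.50 | 500 | 0.303 |
| 0.05 | 0.001 | 0.10 | 100 | 0.060 |
| 0.01 | 0.002 | 0.04 | 20 | 0.014 |

The last row shows that failure does not require an extreme likelihood ratio.

Now use true target quantiles, so that $w_\beta$ is the weight of the subgroup $X=1$. When the trial misses this subgroup, the maximum of $\widehat F$ in the three rows is about $0.20$, $0.69$ and $0.92$. Each is below $1-\alpha$, so the method returns the trivial limit in place of a false certificate.

To gauge the cost of estimating the quantiles, take $n=2000$ and $\alpha=0.1$. By (10), the choice $\lambda=0.9925$ guarantees coverage $0.9$. The choice $\lambda=1$ guarantees $0.893$.

## 6 Discussion

A trial cannot reveal the weight of a subgroup that it never sampled, whereas target covariates can. Once the weight bounds are taken from the target as in (9), the rest of the construction of Ek and Zachariah stands, including the minimization over $\beta$.

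The proof also becomes simpler. The published argument splits on the event $\overline W_0\le w_\beta$ and then combines a conformal quantile lemma, the weighted exchangeability theorem and a cross-multiplied comparison of two ratios. Ours needs no such split and cites no theorem. Each individual is assigned the weight bound that is optimal for the others, and one deterministic inequality handles all values of $\beta$ at once.

## 7 Broader Impact and Limitations

Curves computed with (6) should not be reported as finite-sample certificates, particularly when some subgroup is much rarer in the trial than in the target. The corrected guarantee is marginal over the data and rests on (1). It requires independent observations, and the $n$ covariates in (9) must not have been used to fit the sampling model. We have not determined whether the error term in part 2 of Corollary 4.3 can be removed.

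---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 4.2

Put $\tau=(1-\alpha)\kappa$. The claim is trivial if $\tau=0$ or if no $w_\beta$ is finite, so assume otherwise. Let $G(w)=Q\{W\le w\}$. By (2), $G(0)=0$ and $G(w)\ge Q\{\overline W\le w\}$. Hence every finite $w_\beta$ satisfies

$$
\frac{\tau}{G(w_\beta)}\le\frac{1-\alpha}{1-\beta}<1. \tag{12}
$$

For $t\ge0$, define

$$
h(t)=\min_{w:\;G(w)\ge\tau}\frac{t+w}{G(w)},
$$

and let $v(t)$ be the smallest minimizer. It exists because the feasible set is a closed half-line in $(0,\infty)$, on which the objective is lower semicontinuous and at least $w$.

The function $h$ is clearly nondecreasing, and so is $v$. Indeed, if $t<t'$ and $w<v(t)$ is feasible, then

$$
\frac{G(v(t))}{G(w)}\ge\frac{t+v(t)}{t+w}>\frac{t'+v(t)}{t'+w},
$$

so $w$ is not a minimizer at $t'$.

For $i=0,\dots,N$, with sums over $j\in\{0,\dots,N\}$, write

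$$
T_i=\sum_{j\ne i}W_j,\qquad B_i=\sum_{j}W_j\mathbf 1(L_j<L_i),\qquad v_i=v(T_i),
$$

and let $C=\{i:B_i<\tau h(T_i)\}$.

**Step 1: if $0\in C$, then $L_0\le\ell_\alpha^\Gamma$.** Suppose that $L_0>\ell:=\ell^\Gamma_{\alpha,\beta}$ for some $\beta$. Then $w_\beta$ is finite, and it is feasible by (12). The ratio $a/(a+b)$ is nondecreasing in $a$ and nonincreasing in $b$, so inserting the true weights in (4) can only increase $\widehat F$. Therefore

$$
\frac{\tau}{G(w_\beta)}\le\frac{1-\alpha}{1-\beta}\le\widehat F(\ell;w_\beta)\le\frac{B_0}{T_0+w_\beta}.
$$

Thus $B_0\ge\tau h(T_0)$, that is, $0\notin C$.

**Step 2: for any losses and any nonnegative weights,**

$$
\sum_{i\in C}W_i\;\ge\;\tau\sum_{i=0}^N\frac{W_i\,\mathbf 1(W_i\le v_i)}{G(v_i)}. \tag{13}
$$

If $C$ contains every index, this follows from $G(v_i)\ge\tau$. Otherwise, let $r$ have the smallest loss among the indices outside $C$, and let $k$ have the largest weight among all indices. Every $j$ with $L_j<L_r$ lies in $C$, and $T_k\le T_i$ for every $i$. Hence

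$$
\sum_{i\in C}W_i\ge B_r\ge\tau h(T_r)\ge\tau h(T_k)=\tau\,\frac{\sum_{i\ne k}W_i+v_k}{G(v_k)} .
$$

Since $v_k\ge W_k\mathbf 1(W_k\le v_k)$ and $G(v_k)\le G(v_i)$ for every $i$, inequality (13) follows.

**Step 3: averaging.** Take expectations in (13) with $Z_0,\dots,Z_N$ drawn independently from $P$. By symmetry all indices contribute equally, so

$$
\mathbb E_P\big[W_0\mathbf 1(0\in C)\big]\ge\tau\,\mathbb E_P\Big[W_0\,\frac{\mathbf 1(W_0\le v_0)}{G(v_0)}\Big].
$$

Multiply by $c$. By (2), the factor $cW_0$ changes the law of $Z_0$ from $P$ to $Q$, which gives

$$
\mathbb P\{0\in C\}\ge\tau\,\mathbb E\Big[\frac{\mathbf 1(W_0\le v_0)}{G(v_0)}\Big]=\tau .
$$

The equality holds because $v_0$ depends only on $Z_1,\dots,Z_N$, while $W_0$ is independent of them and has distribution function $G$. Together with Step 1, this proves the theorem. ∎

### A.2 Proof of Corollary 4.3

The bounds (9) are independent of $Z_0,\dots,Z_N$. Conditioning on them, Theorem 4.2 gives coverage at least $(1-\alpha)\mathbb E\kappa$. The set of $\beta$ with $w_\beta<\infty$ is not random. If it is empty the limit is trivial, so assume it is not.

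Let $\overline G(w)=Q\{\overline W\le w\}$. Realize the sample as $V_{[j]}=\overline G^{-1}(\xi_{[j]})$ for $j\le n$, where $\overline G^{-1}$ is the quantile function. Then $\overline G(V_{[j]})\ge\xi_{[j]}$. If $w_\beta$ is finite, its rank $j$ in (9) satisfies $j_0\le j\le n$ and $1-\beta\le\lambda j/(n+1)$. Hence

$$
\frac{\overline G(w_\beta)}{1-\beta}\ge\frac1\lambda\cdot\frac{(n+1)\,\xi_{[j]}}{j}. \tag{14}
$$

It follows that $\mathbb E\kappa\ge\lambda_{n,\alpha}/\lambda$. This proves part 1 and, with (10), part 2.

For part 3, set all weight bounds except $w_\beta$ to $\infty$. If $w_\beta$ is also infinite, there is nothing to prove. Otherwise, (14) and $\mathbb E\xi_{[j]}=j/(n+1)$ give $\mathbb E\kappa\ge1$. ∎

### A.3 The auxiliary estimates

Neither estimate is needed for Theorem 4.2 or for part 1 of Corollary 4.3.

*Proof of (10).* Given $\xi_{[j+1]},\dots,\xi_{[n+1]}$, the variable $\xi_{[j]}$ is the maximum of $j$ independent uniform variables on $(0,\xi_{[j+1]})$. So $Y_j=1-(n+1)\xi_{[j]}/j$ is a martingale as $j$ decreases, starting from $Y_{n+1}=0$. The variance of a uniform order statistic gives

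$$
\mathbb EY_{j_0}^2=\frac{n+1-j_0}{j_0(n+2)}\le\frac{\alpha}{(1-\alpha)(n+2)}.
$$

Let $D_j=\max_{l\ge j}Y_l-Y_j$. Then $D_j=(D_{j+1}+Y_{j+1}-Y_j)_+$, and the martingale property yields

$$
\mathbb ED_j^2\le\mathbb ED_{j+1}^2+\mathbb E(Y_j-Y_{j+1})^2.
$$

Summing over $j$ gives $\mathbb ED_{j_0}^2\le\mathbb EY_{j_0}^2$. Since $\mathbb EY_{j_0}=0$,

$$
1-\lambda_{n,\alpha}=\mathbb E\max_{j\ge j_0}Y_j=\mathbb ED_{j_0}\le\big(\mathbb EY_{j_0}^2\big)^{1/2}.
$$

This proves (10). ∎

*Proof of (11).* Redefine $C=\{i:B_i<(1-\alpha)T_i\}$. If $L_0>\ell^\Gamma_{\alpha,\beta}$, then as in Step 1,

$$
1-\alpha\le\widehat F(\ell^\Gamma_{\alpha,\beta};w_\beta)\le B_0/T_0,
$$

where $T_0>0$ because $\widehat F$ is positive. So $0\in C$ again implies coverage.

With $r$ and $k$ chosen as in Step 2,

$$
\sum_{i\in C}W_i\ge B_r\ge(1-\alpha)T_k=(1-\alpha)\Big(\sum_{i=0}^NW_i-\max_iW_i\Big).
$$

The inequality between the outer terms also holds when $C$ contains every index. Averaging as in Step 3 and using $c\,\mathbb E_PW=1$ gives (11). ∎
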